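\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,times}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[hidelinks]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dsub}{D_{\mathrm{sub}}}
\newcommand{\Dcov}{D_{\mathrm{cov}}}
\newcommand{\first}{\mathrm{first}}
\newcommand{\sig}{\mathrm{sig}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{How Far from Submodular?\\ The Distortion of Two-Stage Data Summarization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In two-stage submodular maximization we keep a summary of $\ell$ elements, from which each of several submodular functions selects its best $k$. The objective is not submodular, yet streaming and distributed techniques for submodular functions have been adapted to it at only a constant loss. We ask whether it is close to a submodular function, and show that it is not. With no limit on the size of the summary, the best possible multiplicative error is exactly $k$. For $\ell=o(k^{5/4})$ it is $(1-o(1))\ell/k$, so nothing improves on simply adding up the given functions. For coverage and facility location functions we determine the exponent for every polynomial $\ell$, and it forms an infinite staircase: if $k^r\le \ell\le k^{r+1}$, the error is $\min\{(\ell/k)^{1/r},k^{r/(r+1)}\}\cdot k^{o(1)}$. The upper bound comes from counting distinct min-hash signatures. The lower bounds come from two new inequalities that hold for all monotone submodular functions on product spaces.
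\end{abstract}

\section{Introduction}
When an objective is not submodular, a common remedy is to replace it by a submodular function with roughly the same values. We call such a function a \textbf{proxy}. A good proxy is more useful than any single algorithm, because it transfers all guarantees for submodular maximization at once, whether they are centralized, streaming, distributed or dynamic.

Consider, for instance, a news service that caches $\ell$ articles and later shows each reader the $k$ cached articles that best cover her interests. A thousand versions of one story, each with a different small detail, cover a great deal together. A reader who opens only five of them learns little more than she would from one. A proxy has to give this cache a low value, while giving a high value to five unrelated stories. Can a function with diminishing returns do both, for all caches at the same time?

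Formally, given monotone submodular functions $f_1,\dots,f_m$ on a ground set $\Omega$ of $n$ elements, the value of a summary $S$ with $|S|\le\ell$ is
\begin{equation}\label{eq:G}
G_m(S)=\frac1m\sum_{i=1}^m\ \max_{T\subseteq S,\ |T|\le k}f_i(T).
\end{equation}
Maximizing $G_m$ is the \textbf{two-stage submodular maximization} problem of \citet{balkanski}. \citet{mitrovic} stress that $G_m$ is not submodular. Nevertheless, they adapt both threshold-based streaming and random partitioning to it, and obtain constant approximation factors. The simplest explanation would be that $G_m$ always lies within a constant factor of a submodular function. We show that this explanation is false, and we measure how badly it fails.

\textbf{Our Contributions.} The \emph{distortion} of a proxy is its multiplicative error on sets of size at most $\ell$. Two obvious proxies have distortion $k$ and $\ell/k$. We prove that the first is optimal for unbounded summaries and that the second is asymptotically optimal for small ones. Between these extremes, for weighted coverage functions, we construct proxies that beat both by polynomial factors, and we prove that no monotone submodular function does better, up to a factor $k^{o(1)}$. Table~\ref{tab:results} lists the bounds. All lower bounds hold for a single coverage function, and hence for general submodular functions. We do not know whether the new upper bound extends to general submodular functions.

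\begin{table}[t]
\centering\small
\caption{Distortion of monotone submodular proxies for $G_m$. The integer $r\ge2$ and $\epsilon>0$ are arbitrary constants, and $\tilde O$ hides logarithmic factors.}\label{tab:results}
\begin{tabular}{llll}
\toprule
\textbf{Proxy}&\textbf{Distortion}&\textbf{Summary size}&\textbf{Function}\\
\midrule
Best single element&$\le k$&any&Submodular\\
Sum of the $f_i$&$\le\ell/k$&any&Submodular\\
\midrule
Min-hash (Theorem~\ref{thm:upper})&$\tilde O\big(k^{1-1/r}+(\ell/k)^{1/r}\big)$&any&Coverage\\
Every proxy (Theorem~\ref{thm:small})&$\ge(1-o(1))\,\ell/k$&$\ell=o(k^{5/4})$&Coverage\\
Every proxy (Theorem~\ref{thm:lower})&$\Omega\big((k/\ell)^{\epsilon}\min\{k^{1-1/r},(\ell/k)^{1/(r-1)}\}\big)$&any&Coverage\\
Every proxy (Theorem~\ref{thm:unbounded})&$\ge k-\epsilon$&unbounded&Coverage\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
\citet{balkanski} introduced the two-stage problem and observed that its objective is not submodular. \citet{stan} gave a greedy algorithm with ratio $\frac12(1-e^{-2})$. \citet{mitrovic} gave the first streaming and distributed algorithms, and \citet{kazemi} reduced the memory of the streaming algorithm. These works analyze algorithms for $G_m$ directly. To our knowledge, no super-constant lower bound on its distance from submodularity was known, and no upper bound beyond the two obvious ones.

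Pointwise approximation of one class of set functions by another is well studied. The function $G_m$ is XOS, that is, a maximum of additive functions, and the gap between XOS and submodular functions is $\sqrt n$ up to logarithmic factors \citep{goemans,badanidiyuru}. That lower bound concerns arbitrary XOS functions and does not apply to \eqref{eq:G}. In fact, for coverage $f_i$ our results give $\tilde O(n^{1/3})$. \citet{devanur} compare several subclasses of submodular functions. Closest in spirit is the work of \citet{dobzinski}, who show that submodular functions cannot be approximated by gross substitutes within $o(\log n/\log\log n)$. \citet{horel} study the maximization of functions that are assumed to be close to submodular, and \citet{wei} use proxies to speed up the greedy algorithm.

We borrow several ideas. Our proxy combines min-hashing \citep{broder} with exponential ranks \citep{cohen}, shortened hash values \citep{li} and concatenation \citep{indyk}. Lemma~\ref{lem:pool} was inspired by the standard bound on common information, $H(X)\le H(X|A)+H(X|B)+I(A;B)$. Lemma~\ref{lem:blow} is a submodular analogue of the blowing-up lemma \citep{ahlswede}, and its proof compares scales in the manner of coarse differentiation \citep{lee}. It differs from the usual concentration bounds for submodular functions \citep{vondrak}: there the cube is the domain of the function, while here it is the ground set.

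\section{Problem Definition}
All ground sets are finite, and all set functions vanish on $\emptyset$. We write $h(B|Z)=h(B\cup Z)-h(Z)$ and omit braces around single elements. A monotone function $h$ is \textbf{submodular} if $h(B|Z)$ is nonincreasing in $Z$. In that case $h(B|Z)$ is subadditive in $B$. Moreover, for $B\subseteq B'$ and $Z\subseteq Z'$,
\begin{equation}\label{eq:info}
h(B|Z)-h(B|Z')\le h(B'|Z)-h(B'|Z'),
\end{equation}
since the right side minus the left side is $h(B'|B\cup Z)-h(B'|B\cup Z')$.

A function is a \textbf{coverage} function if $f(S)=w(\bigcup_{e\in S}U_e)$, where the $U_e$ are subsets of a finite universe $U$ with positive weights $w$.

\medskip\noindent
\textbf{Problem Statement.} Let $2\le k\le\ell\le\infty$. A \emph{$D$-proxy} for $G_m$ is a monotone submodular function $h:2^\Omega\to\mathbb R$ such that
\[
G_m(S)\le h(S)\le D\cdot G_m(S)\qquad\text{whenever }|S|\le\ell .
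\]
Let $\Dsub(k,\ell)$ be the infimum of the $D$ for which every instance has a $D$-proxy. Define $\Dcov(k,\ell)$ in the same way for instances whose $f_i$ are coverage functions. The proxy may still be any monotone submodular function, and it need not be efficiently computable. We want to determine these two quantities.

\medskip
Averaging proxies for the terms of \eqref{eq:G} gives a proxy for $G_m$, so the worst case is $m=1$. From now on we consider one function $f$, and write
\[
g(S)=\max_{T\subseteq S,\ |T|\le k}f(T),\qquad t=\ell/k .
\]

\begin{lemma}\label{lem:trivial}
We have $\Dcov(k,\ell)\le\Dsub(k,\ell)\le\min\{k,t\}$.
\end{lemma}
\begin{proof}
The function $k\max_{e\in S}f(e)$ is a $k$-proxy. If $|S|\ge k$, a random $k$-subset of $S$ has expected value at least $\frac{k}{|S|}f(S)$ by submodularity. Hence $f$ is a $t$-proxy.
\end{proof}

\section{Min-Hash Proxy}\label{sec:upper}
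The function $f$ overestimates $g$ on sets whose elements each cover part of a common \emph{core} of weight $\kappa$, together with a private \emph{petal} of weight $\lambda$. On such a set $g\le\kappa+k\lambda$, whereas $f$ may be $\kappa+\ell\lambda$. To suppress the petals, we let each element sample $r$ points of its set, and we count the distinct outcomes. For a set of weight one, all $r$ samples fall in the petal with probability only $\lambda^r$. The price is that the core produces many combinations, and we limit their number by hashing each sample to one of $q$ colors. Algorithm~\ref{alg:sig} gives the details.

\begin{algorithm}[ht]
\caption{\textsc{Signature}}\label{alg:sig}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} nonempty sets $\{U_e\}$, weights $w$, and integers $r$ and $q$
\FOR{$i\in[r]$ and $u\in U$, independently}
\STATE Draw an exponential clock $\tau_i(u)$ of rate $w(u)$ and an independent uniform color $\chi_i(u)\in[q]$
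\ENDFOR
\FOR{every element $e$}
\STATE $\first_i(e)\gets\arg\min_{u\in U_e}\tau_i(u)$ for all $i\in[r]$
\STATE $\sig(e)\gets\big(\chi_1(\first_1(e)),\dots,\chi_r(\first_r(e))\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Define $h_q(S)=\E\,|\{\sig(e):e\in S\}|$. This is an average of coverage functions, so it is monotone and submodular. Our proxy is a positive combination of functions of this form.

\begin{theorem}\label{thm:upper}
For every integer $r\ge2$ there is a constant $C_r$ such that
\[
\Dcov(k,\ell)\le C_r\log^2k\cdot\big(k^{1-1/r}\log\ell+t^{1/r}\big).
\]
\end{theorem}
\begin{proof}
We first assume that $\frac12<f(e)\le1$ for all $e$, and bound $h_q$ from both sides.

\begin{lemma}\label{lem:above}
If $1\le|S|\le\ell$, then for every $q$ we have
\[
h_q(S)\le 2q^{r-1}\big(r(1+\ln\ell)+\ell^{1/r}/k\big)\,g(S).
\]
\end{lemma}
\begin{proof}
Put $\gamma=g(S)>\frac12$. Running the greedy algorithm on $S$ for $\min\{k,|S|\}$ steps gives a set $A$ with $f(A)\le\gamma$ and $f(e|A)\le\gamma/k$ for all $e\in S$. Let $K=\bigcup_{a\in A}U_a$.

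Fix $i$ and let $z=2\ln\ell$. The number of points of $K$ that equal $\first_i(e)$ for some $e\in S$ is at most
\[
|\{u\in K:\tau_i(u)\le z\}|+|\{e\in S:\tau_i(\first_i(e))>z\}| .
\]
The expectation of this sum is at most $\gamma z+\ell e^{-z/2}\le2\gamma(1+\ln\ell)$. Each such point fixes the $i$-th entry of a signature. Therefore the elements with $\first_i(e)\in K$ for some $i$ have at most $2r\gamma(1+\ln\ell)q^{r-1}$ signatures in expectation.

An element has all its $r$ samples outside $K$ with probability $(f(e|A)/f(e))^r\le(2\gamma/k)^r$. The expected number of signatures of such elements is thus at most
\[
\min\{q^r,\ \ell(2\gamma/k)^r\}\le(q^r)^{1-1/r}\big(\ell(2\gamma/k)^r\big)^{1/r}=2q^{r-1}\gamma\,\ell^{1/r}/k.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:below}
For every $S\ne\emptyset$ there is a power of two $q\in[1,k]$ with
\[
h_q(S)\ge \frac{q^{r-1}g(S)}{2^{r+2}\,k^{1-1/r}} .
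\]
\end{lemma}
\begin{proof}
Let $\{e_1,\dots,e_j\}\subseteq S$ attain $g(S)$, where $j\le k$. Define the disjoint sets $P_a=U_{e_a}\setminus\bigcup_{b<a}U_{e_b}$, and let $p_a=w(P_a)/w(U_{e_a})\ge w(P_a)$. Call $a$ \emph{good} if $\first_i(e_a)\in P_a$ for all $i$. The number $X$ of good indices has expectation $\mu=\sum_ap_a^r$. Since $p_1=1$, we have $1\le\mu\le k$. H\"older's inequality gives
\begin{equation}\label{eq:holder}
g(S)\le\sum_ap_a\le k^{1-1/r}\mu^{1/r}.
\end{equation}

Fix $a\neq b$ and $i$. If $\first_i(e_a)\in P_a$ and $\first_i(e_b)\in P_b$, then the earliest point of $U_{e_a}\cup U_{e_b}$ lies in $P_a\setminus U_{e_b}$ or in $P_b\setminus U_{e_a}$. The first case has probability at most $p_a$. Conditioned on it, $\first_i(e_b)\in P_b$ has probability $p_b$, because the clocks are memoryless. The second case is symmetric. Hence $a$ and $b$ are both good with probability at most $(2p_ap_b)^r$. When they are, their samples differ for every $i$, so their signatures agree with probability $q^{-r}$.

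Choose the power of two with $q\le\mu^{1/r}<2q$. Let $Y$ count the ordered pairs of good indices with equal signatures, including the pairs $(a,a)$. Then
\[
\E Y\le\mu+2^r\mu^2/q^r\le2^{r+1}\mu^2/q^r .
\]
If the good indices have $Z$ distinct signatures, then $X\le\sqrt{YZ}$ by Cauchy--Schwarz, and a second application gives $\mu^2\le\E Y\cdot\E Z$. Therefore $h_q(S)\ge\E Z\ge q^r/2^{r+1}\ge q^{r-1}\mu^{1/r}/2^{r+2}$. Now apply \eqref{eq:holder}.
\end{proof}

Let $h=2^{r+2}k^{1-1/r}\sum_q h_q/q^{r-1}$, where $q$ ranges over the powers of two in $[1,k]$. By Lemmas~\ref{lem:above} and~\ref{lem:below}, $h$ is a $D_0$-proxy for
\[
D_0=2^{r+3}(1+\log_2k)\big(rk^{1-1/r}(1+\ln\ell)+t^{1/r}\big).
\]

For a general coverage function, ignore the elements of value zero and let $\Omega_j=\{e:2^{j-1}<f(e)\le2^j\}$. By rescaling, $g$ has a $D_0$-proxy $h^j$ on each $\Omega_j$. For $S\neq\emptyset$ we have
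\[
g(S)\overset{(a)}{\le}\sum_jg(S\cap\Omega_j)\overset{(b)}{\le}(\lceil\log_2k\rceil+4)\,g(S).
\]
Inequality $(a)$ is subadditivity. For $(b)$, let $j^*$ be the largest index with $S\cap\Omega_{j^*}\neq\emptyset$. Every term is at most $g(S)$. Every term is also at most $k2^j$, so those with $j\le j^*-\lceil\log_2k\rceil$ sum to at most $2^{j^*+1}\le4g(S)$. Thus $\sum_jh^j(S\cap\Omega_j)$ is the required proxy.
\end{proof}

\section{Lower Bounds for Bounded Summaries}\label{sec:lower}
We now show that every monotone submodular function faces the same trade-off between cores and petals, and that the integrality of $r$ cannot be avoided. We start from $k$ unrelated elements, to which a proxy must give a value of about $k$. We then replace them by more elements with smaller petals, at the cost of a larger core. Section~\ref{sec:one} shows that one such round loses little under any proxy. Section~\ref{sec:many} repeats it until the sample has about $\ell$ elements.

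\subsection{One Round of Pooling}\label{sec:one}
Let $X=X_0\times X_1\times\dots\times X_s$ be a product of finite probability spaces. Fix integers $2\le r\le s$, $M\ge1$ and $L>sM$. A \emph{type} is a subset of $[s]$ of size at most $r-1$. Let $N$ be the number of types, and put $p=1-sM/L$.

For each $i\in[s]$, draw a \emph{pool} $c_{i,1},\dots,c_{i,L}$ from $X_i$, with all draws independent. A \emph{pooled point} of $X$ is generated as follows. Choose a type $A$ uniformly. For $i\in A\cup\{0\}$, draw coordinate $i$ afresh from $X_i$. For $i\in[s]\setminus A$, choose a uniform \emph{index} $v_i\in[L]$ and set coordinate $i$ to $c_{i,v_i}$.

A \emph{box} is a product set $Y_0\times\dots\times Y_s\subseteq X$ in which $r$ of the factors $Y_1,\dots,Y_s$ have size at most $M$ and all other factors are singletons.

\begin{lemma}\label{lem:pool}
Let $h:2^X\to\mathbb R$ be monotone and submodular, with value at most $\Gamma$ on every box. Let $S$ consist of $b$ pooled points that are independent given the pools, and let $x$ be an independent draw from $X$. Then
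\[
\E\,h(x|S)\le\frac{N}{pb}\,\E\,h(S)+\binom sr\frac{\Gamma}{M^r}.
\]
\end{lemma}
\begin{proof}
Put $L_0=L-M$. For thresholds $u\in[L]^s$, let $S_u$ consist of the sampled points whose indices satisfy $v_i\le u_i$ for all $i$ outside their type. Call a pooled point \emph{low} if all its indices are at most $L_0$, and let $S^-$ consist of the low points of $S$.

We process the coordinates of $x$ one at a time. A \emph{pattern} is a word $\pi$ of length at most $s$ over $\{*\}\cup\{L_0+1,\dots,L\}$. It defines a random set $B(\pi)=\{x_0\}\times Y_1\times\dots\times Y_s$ and thresholds $u(\pi)$ by
\[
(Y_i,\ u_i(\pi))=
\begin{cases}
(\{c_{i,v}:L_0<v\le L\},\ L_0)&\text{if }\pi_i=*,\\
(\{c_{i,v}\},\ v)&\text{if }\pi_i=v,\\
(\{x_i\},\ L)&\text{if $i$ exceeds the length of }\pi.
\end{cases}
\]
If $\pi$ has $\sigma$ stars, let $\psi(\pi)=M^{-\sigma}\,\E\,h(B(\pi)|S_{u(\pi)})$. For the empty pattern this is $\E\,h(x|S)$.

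\emph{Step 1: one coordinate.} We claim that every pattern $\pi$ of length $j-1<s$ satisfies
\begin{equation}\label{eq:branch}
\psi(\pi)\le\psi(\pi*)+\frac1M\sum_{v=L_0+1}^{L}\psi(\pi v).
\end{equation}
For $L_0\le v\le L$, let $Z_v=S_u$, where $u$ is $u(\pi)$ with its $j$-th entry replaced by $v$. These sets increase with $v$. We have
\begin{align*}
\E\,h(B(\pi*)|Z_{L_0})
&\overset{(a)}{\ge}\sum_{v=L_0+1}^L\E\big[h(B(\pi*)|Z_{v-1})-h(B(\pi*)|Z_v)\big]\\
&\overset{(b)}{\ge}\sum_{v=L_0+1}^L\E\big[h(B(\pi v)|Z_{v-1})-h(B(\pi v)|Z_v)\big]\\
&\overset{(c)}{\ge}M\,\E\,h(B(\pi)|Z_L)-\sum_{v=L_0+1}^L\E\,h(B(\pi v)|Z_v).
\end{align*}
The sum in $(a)$ telescopes. Inequality $(b)$ is \eqref{eq:info} with $B(\pi v)\subseteq B(\pi*)$. For $(c)$, exchange the independent and identically distributed variables $c_{j,v}$ and $x_j$. This turns $B(\pi v)$ into $B(\pi)$, and it does not change $Z_{v-1}$, which uses neither variable. Hence $\E\,h(B(\pi v)|Z_{v-1})=\E\,h(B(\pi)|Z_{v-1})\ge\E\,h(B(\pi)|Z_L)$. Dividing by $M^{\sigma+1}$ proves \eqref{eq:branch}.

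\emph{Step 2: all coordinates.} Start from the empty pattern and apply \eqref{eq:branch} repeatedly, stopping at patterns that have $r$ stars or length $s$. Group the final patterns by their set $A$ of star positions. The coefficients within each group sum to one. If $|A|=r$, then $B(\pi)$ is a box, so $\psi(\pi)\le\Gamma/M^r$.

Otherwise $A$ is a type and $\pi$ has length $s$. Let $z_A$ be an additional pooled point, conditioned to be low and of type $A$, and put $\eta_A=\E\,h(z_A|S^-)$. We show that $\psi(\pi)\le\eta_A$. Write $u=u(\pi)$. By subadditivity, $\psi(\pi)$ is at most the average of $\E\,h(z|S_u)$ over the $M^{|A|}$ choices of pool indices that specify a point $z$ of $B(\pi)$. The coordinates of $z$ in $A\cup\{0\}$ are draws that $S_u$ does not use, so we may replace them by fresh draws. Each other coordinate is $c_{i,u_i}$. For any $v\le L_0$, transposing the labels $v$ and $u_i$, both in pool $i$ and in the indices of the sampled points, preserves the distribution and leaves $S_u$ unchanged. So we may replace $c_{i,u_i}$ by $c_{i,v}$ for a uniform $v\le L_0$. This gives $\E\,h(z|S_u)=\E\,h(z_A|S_u)$, which is at most $\eta_A$ because $S^-\subseteq S_u$. Altogether,
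\begin{equation}\label{eq:types}
\E\,h(x|S)\le\sum_{\text{types }A}\eta_A+\binom sr\frac\Gamma{M^r}.
\end{equation}

\emph{Step 3: summing over types.} Write $h(S^-)$ as the sum of the marginal gains of the low points, in the order in which they were sampled. Each of the $b$ points is low and of type $A$ with probability at least $(1-M/L)^s/N\ge p/N$. Conditioned on this event, its expected gain equals that of $z_A$ with respect to the earlier low points, which is at least $\eta_A$. Thus $\E\,h(S)\ge\E\,h(S^-)\ge\frac{pb}N\sum_A\eta_A$. Together with \eqref{eq:types}, this proves the lemma.
\end{proof}

Next we describe the hard instance. The ground set is $\Omega=\Sigma^d$, the set of words of length $d$ over an alphabet with $|\Sigma|=k^2d$. A word covers the letters that occur in it, and each letter has weight $1/d$. Fix a $D$-proxy $h$ for this instance. For a distribution $\nu$ on $\Omega$, let $H(\nu,a)$ be the expected value of $h$ on $a$ independent samples from $\nu$.

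We say that $\nu$ has \emph{core $\kappa$ and petal $\lambda$} if it is the law of a word $\phi(\omega,y)$ with the following properties. The variable $\omega$ is drawn from a finite probability space, and $y$ is independent of $\omega$ and uniform in $\Sigma^{\lambda d}$. Every letter of $\phi(\omega,y)$ occurs in $y$ or belongs to a fixed set $K$ with $|K|\le\kappa d$. Any $k$ such words use at most $(\kappa+k\lambda)d$ letters, so
\begin{equation}\label{eq:end}
H(\nu,a)\le D(\kappa+k\lambda)\qquad\text{for all }a\le\ell .
\end{equation}
The uniform distribution $\nu_0$ has core $0$ and petal $1$. Among $kd$ uniform letters, the expected number of equal pairs is at most $d$. Therefore
\begin{equation}\label{eq:start}
H(\nu_0,k)\ge k-1 .
\end{equation}

\begin{lemma}\label{lem:round}
Let $r,s,M,L,N,p$ be as above, with $M^r\le\ell$, and let $a,b\ge1$ be integers. Suppose that $\nu$ has core $\kappa$ and petal $\lambda$, and that $s$ divides $\lambda d$. Then some $\nu'$ with core $\kappa+L\lambda$ and petal $(r-1)\lambda/s$ satisfies
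\[
H(\nu,a)\le\Big(1+\frac{aN}{pb}\Big)H(\nu',b)+\frac{a\,s^r}{M^r}\,D\Big(\kappa+\Big(1+\frac{rM}s\Big)\lambda\Big).
\]
\end{lemma}
\begin{proof}
Cut $y$ into $s$ blocks of equal length. Let $X_0$ be the space of $\omega$, and let $X_i$ be the space of the $i$-th block. The function $\tilde h(Y)=h(\phi(Y))$ is monotone and submodular on $X$. The image of a box has at most $M^r\le\ell$ words, whose letters come from $K$ and from at most $s+rM$ blocks. So Lemma~\ref{lem:pool} applies to $\tilde h$ with $\Gamma=D(\kappa+(1+rM/s)\lambda)$. By submodularity,
\[
H(\nu,a)\le\E\,\tilde h(S)+a\,\E\,\tilde h(x|S)\le\Big(1+\frac{aN}{pb}\Big)\E\,\tilde h(S)+\frac{a\,s^r\,\Gamma}{M^r}.
\]
Fix the pools so as to maximize the conditional expectation of $\tilde h(S)$, and let $\nu'$ be the law of the image of a pooled point. Then $\E\,\tilde h(S)\le H(\nu',b)$. Add to $K$ the letters of the $sL$ blocks in the pools; there are at most $L\lambda d$ of them. Absorb the type and the indices into $\omega$. The remaining randomness consists of $r-1$ uniform blocks, some of which may be unused. Hence $\nu'$ has the stated core and petal.
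\end{proof}

A single round already determines the distortion for small summaries, including the leading constant.

\begin{theorem}\label{thm:small}
If $k\to\infty$ and $k\le\ell=o(k^{5/4})$, then both $\Dcov(k,\ell)$ and $\Dsub(k,\ell)$ equal $(1-o(1))\,\ell/k$.
\end{theorem}
\begin{proof}
Fix $\epsilon\in(0,\frac12)$. Apply Lemma~\ref{lem:round} to $\nu_0$ with
\[
r=2,\quad s=d=\lceil t/\epsilon\rceil,\quad M=\lfloor\sqrt k\rfloor,\quad L=\lceil sM/\epsilon\rceil,\quad a=k,\quad b=\ell .
\]
Here $N=s+1$ and $p\ge1-\epsilon$. By \eqref{eq:end} and \eqref{eq:start},
\[
k-1\le D\Big[\Big(1+\frac{s+1}{(1-\epsilon)t}\Big)\Big(L+\frac ks\Big)+\frac{ks^2}{M^2}\Big(1+\frac{2M}s\Big)\Big].
\]
Both $L$ and the last summand are $O_\epsilon(t\sqrt k+t^2)$. This is $o(k/t)$, because $t=o(k^{1/4})$. Since $1/s\le t/s\le\epsilon$, we obtain
\[
k-1\le D\,\frac kt\Big(\epsilon+\frac{1+\epsilon}{1-\epsilon}+o(1)\Big).
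\]
As $\epsilon$ was arbitrary, $\Dcov(k,\ell)\ge(1-o(1))t$. Lemma~\ref{lem:trivial} gives the upper bound.
\end{proof}

\subsection{Repeated Pooling}\label{sec:many}
For larger summaries one round is too expensive, since the core and the error term grow with $s$. We therefore keep $s$ constant and use many rounds. Each round multiplies the sample size by about $s^{r-1}$ and divides the petal by about $s$. The total core stays of order $k^{1/r}$, because the blocks in the pools become shorter faster than the pools grow.

\begin{theorem}\label{thm:lower}
For every integer $r\ge2$ and every $\epsilon>0$ there is $c>0$ such that, for all $2\le k\le\ell<\infty$,
\[
\Dcov(k,\ell)\ge c\,t^{-\epsilon}\min\big\{k^{1-1/r},\ t^{1/(r-1)}\big\}.
\]
\end{theorem}
\begin{proof}
We may assume that $\epsilon<1/(r-1)$. Since $\Dcov\ge1$, we may also assume that $t\ge2^r$. Put $\theta=(r-1)/s$. For fixed $r$ we have $N=\Theta(s^{r-1})$, so a large enough constant $s=s(r,\epsilon)$ satisfies
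\[
\theta N^{1/r}\le\tfrac12,\qquad 3\le N^{\epsilon/2},\qquad\theta\le N^{-1/(r-1)+\epsilon/2}.
\]
Let $J\ge0$ be the largest integer with $2^rN^J\le t$, and take $d=s^J$. For $0\le j\le J$, define
\[
a_j=kN^j,\qquad M_j=\lceil a_j^{1/r}\rceil,\qquad L_j=2sM_j,\qquad\kappa_j=\sum_{i<j}L_i\theta^i .
\]
Then $a_j\le M_j^r\le2^ra_j\le\ell$. Also $L_i\theta^i\le4sk^{1/r}2^{-i}$, so every $\kappa_j$ is at most $\kappa^*=8sk^{1/r}$.

Starting from $\nu_0$, we construct distributions $\nu_j$ with core $\kappa_j$ and petal $\theta^j$. For $j<J$, the integer $\theta^jd=(r-1)^js^{J-j}$ is divisible by $s$. So we obtain $\nu_{j+1}$ from Lemma~\ref{lem:round} with $M=M_j$, $L=L_j$, $a=a_j$ and $b=a_{j+1}$. Here $p=\frac12$ and $1+rM_j/s\le L_j$, which gives
\[
H(\nu_j,a_j)\le3H(\nu_{j+1},a_{j+1})+s^rD\kappa^* .
\]
We unroll this recursion and apply \eqref{eq:start} and \eqref{eq:end} at its two ends:
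\[
k/2\le H(\nu_0,k)\le3^JD\big((1+s^r)\kappa^*+k\theta^J\big).
\]
Since $t/(2^rN)<N^J\le t$, we have $3^J\le t^{\epsilon/2}$ and $\theta^J=O(t^{-1/(r-1)+\epsilon/2})$. Dividing by $k$ yields
\[
D\,t^{\epsilon}\big(k^{1/r-1}+t^{-1/(r-1)}\big)=\Omega(1),
\]
where the constants depend only on $r$ and $\epsilon$.
\end{proof}

The upper and lower bounds now match.

\begin{theorem}\label{thm:stairs}
Fix an integer $r\ge1$. As $k\to\infty$, uniformly for $k^r\le\ell\le k^{r+1}$,
\[
\Dcov(k,\ell)=\min\big\{(\ell/k)^{1/r},\ k^{r/(r+1)}\big\}\cdot k^{o(1)} .
\]
Moreover, $\max_{k\le\ell}\Dcov(k,\ell)=\ell^{1/3+o(1)}$, and $\Dsub(k,\ell)=(\ell/k)\cdot k^{o(1)}$ for $\ell\le k^{3/2}$.
\end{theorem}
\begin{proof}
In the first claim we have $k^{r-1}\le t\le k^r$. The lower bound is Theorem~\ref{thm:lower} with parameter $r+1$. Since $k^{1-1/r}\le t^{1/r}$, Theorem~\ref{thm:upper} with parameter $r$ gives $\tilde O(t^{1/r})$; for $r=1$ we use Lemma~\ref{lem:trivial} instead. Since $t^{1/(r+1)}\le k^{r/(r+1)}$, Theorem~\ref{thm:upper} with parameter $r+1$ gives $\tilde O(k^{r/(r+1)})$.

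For the second claim, Lemma~\ref{lem:trivial} gives the upper bound when $k\le\ell^{1/3}$ or $k\ge\ell^{2/3}$, and Theorem~\ref{thm:upper} with $r=2$ gives it in between. The first claim with $k=\lfloor\ell^{2/3}\rfloor$ gives the lower bound. The third claim follows from the first with $r=1$ and Lemma~\ref{lem:trivial}.
\end{proof}

For $\ell=k^c$, the exponent of the distortion alternately rises and stays flat:
\begin{center}\small
\begin{tabular}{lccccccc}
\toprule
$c$&$[1,\frac32]$&$[\frac32,2]$&$[2,\frac73]$&$[\frac73,3]$&$[3,\frac{13}4]$&$[\frac{13}4,4]$&$\cdots$\\
\midrule
$\lim\log_k\Dcov$&$c-1$&$\frac12$&$\frac{c-1}2$&$\frac23$&$\frac{c-1}3$&$\frac34$&$\cdots$\\
\bottomrule
\end{tabular}
\end{center}

\section{Lower Bounds for Unbounded Summaries}
The exponent above tends to one as $c$ grows. In this section we find the exact distortion for $\ell=\infty$ and every $k$. The instances of Section~\ref{sec:lower} can be exponentially large in $k$, so we also show that nearly the full distortion occurs on ground sets of polynomial size.

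\begin{theorem}\label{thm:unbounded}
For $\ell=\infty$ the following hold.
\begin{itemize}
\item For every $k$, we have $\Dcov(k,\infty)=\Dsub(k,\infty)=k$.
\item For every $\epsilon>0$ there is $C$ such that, for all large $k$, there is a coverage function on $n\le k^C$ elements for which $g$ has no $k^{1-\epsilon}$-proxy.
\end{itemize}
\end{theorem}
\begin{proof}
Let $B(x,R)$ be the Hamming ball of radius $R$ around $x\in\mathbb Z_q^d$. The main step is to show that, under any monotone submodular function, a distant point adds almost nothing to a small ball.

\begin{lemma}\label{lem:blow}
For every $\eta\in(0,1)$ there is $d$ with the following property. Let $q\ge2$, let $h$ be monotone and submodular on the ground set $\mathbb Z_q^d$, and let $(x,y)$ be a uniform pair of words at distance $d$. Then
\[
\E\,h(y|B(x,\eta d))\le\eta\cdot\E\,h(B(x,\eta d)).
\]
\end{lemma}
\begin{proof}
Take $s=\lceil8/\eta^2\rceil$, $d=s^s$ and $R_0=\lfloor\eta d/2\rfloor$. Then $R_0\ge\eta d/4\ge d/s$. Averaging $h$ over the isometries of $\mathbb Z_q^d$ changes neither side of the inequality, so we may assume that $h$ is invariant under them. Put $\Phi=h(B(x,\eta d))$ and $\Lambda=\Phi/R_0$, and define
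\[
\rho(S)=\frac1{R_0}\sum_{R=0}^{R_0-1}h\Big(\bigcup_{z\in S}B(z,R)\Big).
\]
The function $\rho$ is monotone, submodular and invariant. Hence $\rho(z'|z)$ depends only on the distance $j$ between $z$ and $z'$, and we denote it by $\delta(j)$. Since $h(y|B(x,\eta d))\le h(B(y,R)|B(x,R))$ for all $R<R_0$, it suffices to show that $\delta(d)\le\eta\Phi$. For $j\le R_0$, telescoping gives
\begin{equation}\label{eq:ball}
\rho(B(z,j)|z)=\frac1{R_0}\sum_{R=0}^{R_0-1}\big[h(B(z,R+j))-h(B(z,R))\big]\le j\Lambda .
\end{equation}

Let $z_I$ be the indicator word of $I\subseteq[d]$. If $I$ and $I'$ are disjoint and have sizes $a$ and $b$, then
\begin{equation}\label{eq:square}
\rho(z_{I\cup I'}|\{z_I,z_{I'}\})\le\delta(a)+\delta(b)-\delta(a+b).
\end{equation}
Indeed, starting from $z_{I\cup I'}$ shows that the three words have value at most $\rho(z_\emptyset)+\delta(a)+\delta(b)$, while $\{z_I,z_{I'}\}$ has value $\rho(z_\emptyset)+\delta(a+b)$.

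Now let $I_1,\dots,I_s$ be disjoint sets of size $j\le d/s$. Starting from $z_\emptyset$, add the words $z_{I_1},\dots,z_{I_s}$. By \eqref{eq:ball}, this increases $\rho$ by at most $j\Lambda$. Then add $z_{I_1\cup I_2},\ z_{I_1\cup I_2\cup I_3},\ \dots,\ z_{I_1\cup\dots\cup I_s}$ in turn. By \eqref{eq:square}, this increases $\rho$ by at most
\[
\sum_{a=1}^{s-1}\big[\delta(aj)+\delta(j)-\delta((a+1)j)\big]=s\delta(j)-\delta(sj).
\]
The last word is at distance $sj$ from $z_\emptyset$, so the total increase is at least $\delta(sj)$. Therefore
\[
\frac{\delta(sj)}{sj}\le\frac12\cdot\frac{\delta(j)}j+\frac\Lambda{2s}.
\]
We have $\delta(1)\le\Lambda$ by \eqref{eq:ball}, so induction gives $\delta(s^i)/s^i\le\Lambda(2^{-i}+1/s)$ for $i\le s$. Taking $i=s$, we conclude that $\delta(d)\le2d\Lambda/s\le8\Phi/(\eta s)\le\eta\Phi$.
\end{proof}

For the first claim, let $\Omega=\mathbb Z_k^d$, and let a word $z$ cover the set $U_z=\{(i,z_i):i\in[d]\}$, where every pair has weight $1/d$. Let $T$ be the image of the $k$ constant words under a uniformly random isometry, let $x$ be the image of the zero word, and put $B=B(x,\eta d)$. Then $g(T)=k$ and $g(B)\le1+k\eta$. Applying Lemma~\ref{lem:blow} to each of the other words of $T$, we see that every $D$-proxy satisfies
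\[
k\le\E\,h(T)\le(1+k\eta)\,\E\,h(B)\le D(1+k\eta)^2 .
\]
Letting $\eta\to0$ and using Lemma~\ref{lem:trivial} proves the first claim.

For the second claim we take a tensor power of the binary instance. Let $j=\lfloor\log_2k\rfloor$ and $\Omega=(\mathbb Z_2^d)^j$, so that $n\le k^d$. The element $(z^1,\dots,z^j)$ covers $U_{z^1}\times\dots\times U_{z^j}$, and every point has weight $d^{-j}$. Draw $x^1,\dots,x^j$ uniformly and independently, let $\bar x^a$ be the complement of $x^a$, and put
\[
T=\prod_{a=1}^j\{x^a,\bar x^a\},\qquad S=\prod_{a=1}^jB(x^a,\eta d).
\]
Then $g(T)=2^j>k/2$. For a $D$-proxy $h$, the value $h(Y_1\times\dots\times Y_j)$ is monotone and submodular in each $Y_a$. So we can apply Lemma~\ref{lem:blow} to one factor at a time, conditioning on the others, and obtain $\E\,h(T)\le(1+\eta)^j\,\E\,h(S)$.

It remains to bound $g(S)$. Fix $\beta\in(0,\frac12)$ and choose $\eta$ with $\eta^\beta\le\frac14$. A point of the universe has a \emph{mismatch} at $a$ if its $a$-th component lies outside $U_{x^a}$. The points with at most $\beta j$ mismatches have total weight $\sum_{i\le\beta j}\binom ji\le k^{H_2(\beta)}$, where $H_2$ is the binary entropy. A uniform point covered by a given element of $S$ has independent mismatches, each with probability at most $\eta$. Hence this element covers weight at most $2^j\eta^{\beta j}\le2^{-j}$ among the remaining points. It follows that $g(S)\le k^{H_2(\beta)}+2$, and so
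\[
k/2\le D\,k^{\log_2(1+\eta)}\big(k^{H_2(\beta)}+2\big).
\]
Choosing first $\beta$ and then $\eta$ small enough gives $D>k^{1-\epsilon}$ for all large $k$, with $C=d$.
\end{proof}

\section{Applications}
We briefly relate these results to the objectives and methods of \citet{mitrovic}.

\subsection{Facility Location and Exemplar-Based Clustering}
Their ride-share and image summarization objectives both have the form $f(S)=\sum_a\max_{e\in S}c(a,e)$ with $c\ge0$. Every such function is a coverage function: give each $a$ its own copy of the half-line, let $e$ cover the interval $(0,c(a,e)]$ in that copy, and cut at the finitely many endpoints. Conversely, every coverage function has this form. Theorem~\ref{thm:stairs} therefore gives the distortion for facility location with arbitrary nonnegative scores. At $\ell=k^2$, for example, both obvious proxies guarantee only distortion $k$. The min-hash proxy achieves $\tilde O(\sqrt k)$, and this exponent is optimal. The signature of an element depends only on that element and on shared random numbers, so it can be computed on arrival in a stream or on any machine.

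\subsection{Maximizing the Sum}
Their \textsc{Stream-Sum} baseline ignores the second stage and maximizes $\sum_if_i$. By Theorem~\ref{thm:small}, when $\ell=o(k^{5/4})$ no other monotone submodular objective has a better worst-case distortion, even in the leading constant. By Theorem~\ref{thm:stairs}, for coverage functions the sum keeps the optimal exponent exactly up to $\ell=k^{3/2}$.

More generally, $\Dcov$ is nondecreasing in $\ell$. Applying Theorem~\ref{thm:lower} with $r=2$ to summaries of size $\min\{\ell,k^2\}$ thus gives $\Dcov(k,\ell)=\Omega(\min\{k,\ell/k\}^{1/2-\epsilon})$. Constant distortion is therefore possible only when one of the two obvious proxies already achieves it. Outside that range, the constant-factor guarantees of \citet{stan} and \citet{mitrovic} cannot be recovered by approximating the values of $G_m$ with a monotone submodular function.

\section{Conclusion}
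We asked how far the two-stage objective is from being submodular. For general monotone submodular functions, the distortion is exactly $k$ for unbounded summaries, and it is $\ell/k$ up to lower-order factors for $\ell\le k^{3/2}$. For coverage and facility location functions, its exponent follows an infinite staircase that is attained by min-hash signatures. It remains open whether general submodular functions follow the same staircase beyond $\ell=k^{3/2}$, and what the exact exponent is in terms of $n$.

\end{document}
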